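# The limits of local denoising for hitting times on unweighted graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Distances on a noisy network are often estimated in two stages. A filter inspects the surroundings of each edge and removes those that look spurious, and a random walk is run on what remains. Both stages have guarantees against random noise. We ask how much arbitrarily placed noise the combination can survive.

We answer this for the Laplace transformed hitting time (LTHT) on a uniform geometric graph of radius $g$ in dimension $d\ge3$. For filters that inspect $L$ hops and rarely delete edges of an uncorrupted graph, the critical fraction of corrupted edges is $Lg^2$. Above it, we construct one corruption that defeats every such filter and makes the LTHT degenerate to a constant. Below it, we construct a filter that restores the continuum limit against every corruption. For $d=2$ the bounds differ by a logarithm.

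## 1 Introduction

Expected hitting times on large geometric graphs forget the distance between their endpoints. Hashimoto, Sun and Jaakkola [7] showed that the LTHT avoids this degeneracy, and gave two robustness results for it. At long range, it tolerates $o(g^2)$ random edges per vertex [7, Theorem S8.4]. At short range, it reduces to a common-neighbor statistic, which identifies nearby pairs even when most edges are random [7, Theorems 4.8 and 4.9]. This suggests strengthening the first result by using the second, or a more elaborate local test, to clean the graph before walking on it.

We determine how far this can go. Theorem 3.1 shows that for $d\ge3$, changing any fraction $\omega(Lg^2)$ of the edges brings the degeneracy back, whichever conservative $L$-hop filter is applied. The corruption consists of many small portals, through the middle of which the graph looks exactly geometric. Theorem 4.1 shows that any fraction $o(Lg^2)$ can be repaired by an $L$-hop filter. Thus filters of bounded radius do not improve the worst-case threshold $g^2$ of the unfiltered walk, and further robustness is proportional to the radius inspected.

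**Walk-based metrics:** If $k$ is the degree, the long-range guarantee of [7] allows a noise fraction $o(g^2/k)$. In our model, the case $L=1$ improves this by a factor $k$ for typical pairs and arbitrary placement of the noise. Calder and Ettehad [5] prove perturbation bounds for a different substitute for shortest paths, the $p$-eikonal equation. Bangachev and Bresler [3] pose the problem of embedding adversarially corrupted geometric graphs on spheres.

**Edge filters:** Parthasarathy et al. [10] show that Jaccard filtering recovers shortest path distances within a factor of two under random noise, and ask whether filtering can also protect diffusion distances. Other filters use edge-disjoint paths [1] or Ollivier–Ricci curvature [11]. We know of no earlier lower bound that applies to all such filters of a given radius.

**Techniques:** Cross-gluing two slits is the classical construction of a branched cover, and arguing from identical local views is standard in distributed computing [8]. The critical density of our portals is the capacity scaling familiar from homogenization with small holes or handles [4, 6]. We also use random paths to bound resistances [9], truncation of Green functions [12], and Lipschitz truncation [2].

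## 2 Hitting times on corrupted networks

### 2.1 Definition of the model

We use the simplest spatial graph of [7]. Fix $d\ge2$, draw $x_1,\dots,x_n$ independently and uniformly from $D=[0,1]^d$, and let $G$ join $u$ and $v$ when $|x_u-x_v|\le g$. All graphs are undirected and have a loop at each vertex, which is never changed. Let $k=nV_dg^d$, where $V_d$ is the volume of the unit ball. For $g=g_n$ and an integer $L=L_n\ge1$, we assume throughout that

$$kg^2/\log n\to\infty,\qquad Lg\log^2n\to0. \tag{1}$$

The first condition is that of [7]. The second allows $L$ to approach the diameter of $G$ up to logarithms.

**Definition 2.1** (Corruption). *An $\eta$-corruption is a graph $\widetilde G$ that differs from $G$ in at most $\eta nk$ pairs. It may depend on the latent points.*

**Definition 2.2** (Local filter). *Give each vertex a random seed, independently of everything else. An $L$-local filter keeps or deletes each edge $\{u,v\}$ as a function of its view: the subgraph induced on the vertices within $L$ hops of $u$ or $v$, with their labels and seeds. It is conservative if, on input $G$, the probability of deleting $\{u,v\}$ given $x_u,x_v$ is uniformly $o(g)$.*

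Filters may know $n,g,d$ and have unlimited computation. Thresholds on common neighbors, the Jaccard index, the resource allocation index, or unweighted Ollivier–Ricci curvature all have bounded radius.

Fix $\beta>0$ and put $\theta=e^{-\beta g^2}$, the scaling used in [7]. Let $T_j$ be the hitting time of $j$ for the simple random walk on a graph $H$. We normalize the LTHT as

$$\Lambda_H(i,j)=n(1-\theta)\,\mathbb E_i[\theta^{T_j}].$$

Its noiseless limit will be the kernel $R_\beta(x,y)$ of $\beta\big(\beta-\frac{\Delta}{2(d+2)}\big)^{-1}$ with reflecting boundary conditions. This kernel encodes distance, since the method of images gives, for $x\ne y$,

$$-\log R_\beta(x,y)/\sqrt{2(d+2)\beta}\to|x-y|\qquad(\beta\to\infty). \tag{2}$$

In our limit statements $(i,j)$ is a uniformly random pair of vertices. Limits of random quantities are in probability. Constants $c,C$ depend only on $d$ and $\beta$ unless indicated.

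We call the sample *regular* if:

- every ball of radius $t\ge g/4$ holds at most $Cnt^d$ vertices;
- every ball of radius $g/4$ centered in $D$ holds at least $ck$ vertices;
- vertices at distance at least $g$ from $\partial D$ have degree $(1+o(1))k$;
- each deterministic cube used below holds $1+o(1)$ times its expected number of vertices.

There are polynomially many such cubes, all of side at least $cg$. Chernoff bounds and a covering argument give regularity with probability at least $1-n^{-2}$, even conditionally on two points. We work on this event.

### 2.2 Straight paths

Let $N\ge2$, and let $S$ be a set of at least $c_0N^dk$ vertices within distance $Ng/4$ of $x_v$. The *straight path* from $v$ to $S$ has $\gamma_0=v$ and $\gamma_N$ uniform in $S$. Given $\gamma_N$, the other $\gamma_t$ are independent and uniform among the vertices within $g/4$ of $(1-t/N)x_v+(t/N)x_{\gamma_N}$. Its steps have length at most $3g/4$, so it is a path in $G$. One small constant $c_0=c_0(d)$ will serve for all applications.

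Define the Dirichlet form

$$\mathcal E_H(\phi,\psi)=\frac1{nkg^2}\sum_{\{u,v\}\in H}(\phi(u)-\phi(v))(\psi(u)-\psi(v)),$$

and write $\mathcal E_H(\psi)=\mathcal E_H(\psi,\psi)$.

**Lemma 2.3.** *Start a straight path at a uniform vertex of a set $W$, with a target that may depend on the start. Let $p_t$ be the largest probability that step $t$ equals a given ordered pair. For some $A=A(d)$,*

$$p_t\le\min\Big\{b_t,\frac C{k|W|}\Big\},\qquad b_1=\frac Ak,\qquad b_t=\frac A{t^dk^2}\quad(t\ge2). \tag{3}$$

*With $\mathsf r=nkg^2\sum_t tp_t$, every graph $H$ and function $\psi$ satisfy*

$$\mathbb E\big[|\psi(\gamma_0)-\psi(\gamma_N)|;\ \gamma\subset H\big]\le2\sqrt{\mathsf r\,\mathcal E_H(\psi)}. \tag{4}$$

*The energy in (4) may be restricted to edges that the path can use.*

*Proof.* Fix the start. The bounds $b_1$ and $b_N$ follow from regularity and the size of $S$. For $1<t<N$, prescribing $\gamma_t$ confines $x_{\gamma_N}$ to a ball of radius $Ng/(4t)$, which has probability at most $Ct^{-d}$. The two endpoints of the step then cost $C/k$ each.

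A given pair can be step $1$ for only one start, and step $t$ for at most $Ct^dk$ starts. Averaging over $W$ gives (3).

Let $f(e)$ be the expected number of uses of the ordered pair $e$. Then $\sum_ef(e)^2\le2\sum_{s\le t}p_t=2\sum_ttp_t$, and Cauchy–Schwarz gives (4). □

### 2.3 From the resolvent to hitting times

Divide $D$ into *$m$-cubes* of side $1/m$. The *$m$-path* is the straight path from a uniform vertex to the vertices of its own $m$-cube, with $N=\lceil4\sqrt d/(mg)\rceil$.

**Definition 2.4** (Passable graph). *A sequence of graphs $H$ is passable if it differs from $G$ in $o(nk)$ pairs and, for each fixed $m$, contains the $m$-path with probability $1-o(1)$.*

The $m$-path has $\mathsf r\le C/m^2$. For passable $H$, fixed $M$, and any $0\le\psi\le M$, it therefore satisfies

$$\mathbb E|\psi(\gamma_0)-\psi(\gamma_N)|\le\frac Cm\sqrt{\mathcal E_H(\psi)}+o(1). \tag{5}$$

Let $D_u$ be the degrees of $H$, $P$ its transition matrix, and $\pi_u=D_u/\sum_vD_v$. For passable $H$, $\pi$ is within $o(1)$ of uniform in total variation. Define $\mathcal R=(1-\theta)(I-\theta P)^{-1}$ and

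$$\mathcal E^\beta(\phi,\psi)=\frac1{nkg^2}\sum_uD_u\phi(u)\,(I-\theta P)\psi(u)=\theta\mathcal E_H(\phi,\psi)+\frac{1-\theta}{nkg^2}\sum_uD_u\phi(u)\psi(u).$$

**Theorem 2.5.** *Let $H$ be passable and $R\in L^1(D\times D)$. Suppose that $\langle1_Q,\mathcal R1_{Q'}\rangle_\pi\to\int_{Q\times Q'}R$ for all $m$ and all $m$-cubes $Q,Q'$. Then $\Lambda_H(i,j)-R(x_i,x_j)\to0$.*

*Proof.* We show that typical vertices are rarely revisited, and that the resolvent kernel is uniformly integrable and close to its block averages. See Section S1. □

For our purposes, this theorem replaces the equicontinuity conjecture $(\star)$ assumed in [7].

## 3 Degeneracy of the LTHT under local filters

Put $\chi=1$ for $d\ge3$ and $\chi=\log(1/(Lg))$ for $d=2$.

**Theorem 3.1.** *Suppose $\eta/(Lg^2\chi)\to\infty$. There is an $\eta$-corruption $\widetilde G$ such that, for every conservative $L$-local filter and every $\beta>0$, the filtered graph $H$ satisfies*

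$$\Lambda_H(i,j)\to1.$$

*Moreover, $\mathbb E_i[\theta^{T_B}]\to1$ for any set $B$ containing a fixed positive fraction of the vertices.*

The first limit says that the LTHT to a vertex reports only the stationary density, which is constant here. The second says that the log-LTHT to a ball, as used in [7], reports distance zero.

### 3.1 Portals are invisible to local filters

Let $\rho=20Lg$. Choose $\omega\to\infty$ so slowly that $\omega\rho g\chi=o(\eta)$ and $\omega\rho\chi\to0$. Choose an integer $q$ so that $\lambda=q^{-2}$ satisfies

$$\lambda^{-d}\asymp\omega\rho^{2-d}\chi. \tag{6}$$

Then $\lambda\to0$ and $\lambda/\rho\to\infty$.

Divide $D$ into *plots* of side $\lambda$ with corners $a/q+b/q^2$, where $a,b\in\{0,\dots,q-1\}^d$. For $a\ne b$, call the center $z$ of plot $(a,b)$ a *site*, and let its *twin* $z'$ be the center of plot $(b,a)$. The pairs $(z,z')$ are asymptotically uniform on $D\times D$.

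At each site place the *room* $z+(0,\rho)\times(-\rho,\rho)^{d-1}$. Its face through $z$ is its *door*, and its other faces are *walls*. Let $\sigma$ translate every room onto its twin and fix all other points. Let $G^\sigma$ join $u,v$ when $|\sigma x_u-\sigma x_v|\le g$. Since $\sigma$ preserves volume, $G^\sigma$ is an uncorrupted graph with the same law as $G$.

We define $\widetilde G$ as follows: **a pair with both endpoints within $g$ of the doors has its status in $G^\sigma$, and every other pair has its status in $G$.** A walker entering a door thus emerges behind the twin door. If either sample is irregular, we set $\widetilde G=G$.

Each door has at most $CL^{d-1}k$ vertices within distance $g$. The number of changed pairs is therefore at most

$$C\lambda^{-d}L^{d-1}k^2\le C\omega\rho g\chi\,nk=o(\eta nk).$$

Run the filter with the same seeds on $G$, $G^\sigma$ and $\widetilde G$. Let $Z$ and $Z^\sigma$ be the edges deleted in the first two runs, and let $H$ be the output of the third.

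**Lemma 3.2.** *The graph $H$ contains every edge of $G\setminus Z$ with an endpoint farther than $(L+2)g$ from the doors. It also contains every edge of $G^\sigma\setminus Z^\sigma$ with an endpoint farther than $(L+2)g$ from the walls. It is passable.*

*Proof.* The distances to the union of the doors and to the union of the walls are $\sigma$-invariant. Each therefore changes by at most $g$ along an edge of $G\cup G^\sigma$.

If $G$ and $G^\sigma$ disagree on a pair, then in one of the two embeddings its endpoints are joined by a segment of length at most $g$ meeting the boundary of a room. So both endpoints are within $g$ of the doors, or both are within $g$ of the walls. It follows that $\widetilde G$ differs from $G$ only among vertices within $g$ of the doors, and from $G^\sigma$ only among vertices within $g$ of the walls.

A view extends at most $L+1$ hops from either endpoint. Each edge in the statement thus has the same view in $\widetilde G$ as in $G$ or $G^\sigma$ respectively, and the filter makes the same decision.

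We have $\mathbb E|Z|=o(g)nk$, and only $o(n)$ vertices lie within $C\rho$ of a site. Hence $H$ and $G$ differ in $o(nk)$ pairs. By (3), the $m$-path meets $Z$ with probability at most $C|Z|/(gnk)=o(1)$.

The segment between two independent uniform points comes within $C\rho$ of $z$ with probability at most $C\int_D(\rho/|x-z|)^{d-1}dx\le C\rho^{d-1}$. The $m$-path therefore comes within $C\rho$ of some site with probability at most $C_m\lambda^{-d}\rho^{d-1}+o(1)=o(1)$. □

### 3.2 The LTHT degenerates to the stationary density

A straight path usually misses every portal, but by (6) their total capacity diverges. This has the following consequence.

**Lemma 3.3.** *If $0\le\psi\le1$ and $\mathcal E_H(\psi)=O(1)$, then $n^{-2}\sum_{u,v}|\psi(u)-\psi(v)|\to0$. The function $\psi$ may depend on $H$.*

*Proof.* We send a random path through the middle of each door and apply (4). See Section S2. □

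*Proof of Theorem 3.1.* Let $Q,Q'$ be $m$-cubes and $\psi=\mathcal R1_{Q'}$. Then $0\le\psi\le1$, and $(I-\theta P)\psi=(1-\theta)1_{Q'}$ gives $\mathcal E^\beta(\psi)\le C$. By Lemma 3.3, $\psi$ is asymptotically constant in mean. Its $\pi$-mean is $\pi(Q')\to m^{-d}$, so $\langle1_Q,\mathcal R1_{Q'}\rangle_\pi\to m^{-2d}$. Theorem 2.5 applies with $R=1$.

For the second claim, $\psi(u)=\mathbb E_u[\theta^{T_B}]$ satisfies $(I-\theta P)\psi=0$ off $B$. It therefore minimizes $\mathcal E^\beta$ among functions equal to $1$ on $B$, and $\mathcal E^\beta(\psi)\le\mathcal E^\beta(1)\le C$. Lemma 3.3 now gives $\psi\to1$ in mean. □

## 4 A filter that matches the lower bound

**Theorem 4.1.** *There is a conservative $L$-local filter with the following property. If $\eta=o(Lg^2)$, then for every $\eta$-corruption and every $\beta>0$, the filtered graph $H$ satisfies*

$$\Lambda_H(i,j)-R_\beta(x_i,x_j)\to0.$$

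By (2), the log-LTHT then recovers typical distances to any prescribed accuracy when $\beta$ is large. The theorem also shows that the failure in Theorem 3.1 is due to locality: the same portals are repaired by a filter of any admissible radius $L'\gg\omega L\chi$.

### 4.1 Construction

Small portals can be removed because they join large regions through narrow necks. We test for this using the bounds $b_t$ in (3), which prevent a random path from squeezing through few edges.

The filter works separately at each scale $r=1,2,4,\dots$ with $r\le L/140$. In particular, it does nothing if $L<140$. Put $m_r=\lceil\sqrt d/(rg)\rceil$ and $s=1.01\,n/m_r^d\asymp r^dk$.

**Definition 4.2** (Tie). *A vertex $v$ is $N$-tied to a set $S$ if there is a measure on $N$-step paths in $\widetilde G$ from $v$ to $S$ with total mass at least $0.7$, mass at most $b_t$ on each choice of step $t$, and mass at most $1/s$ on each endpoint.*

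A *proposal* of a vertex $w$ is a pair $(S,Z)$ such that:

- $S$ consists of at most $s$ vertices within $4r$ hops of $w$, and $w$ is $4r$-tied to $S$;
- $Z$ is a set of edges, each with an endpoint within $25r$ hops of $w$.

Call a vertex *loose* if it is within $21r$ hops of $S$ in $\widetilde G\setminus Z$ but is not $88r$-tied to $S$. The *cost* of the proposal is

$$|Z|+\frac kr\,\#\{\text{loose vertices}\}.$$

Each vertex becomes a *center* independently with probability $6\log n/s$. A center finds its cheapest proposal, with labels deciding between equal costs. If this proposal exists and costs at most $ks/r$, its edge set $Z$ is deleted. All centers at all scales act simultaneously on $\widetilde G$.

A center inspects at most $113r$ hops. The fate of an edge therefore depends on at most $138r\le L$ hops around it.

### 4.2 Consistency

The proof of Theorem 4.1 has three steps. Write $d_H$ for hop distance in $H$.

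**(1) Removing shortcuts:** Some false edges may survive, but outside a small exceptional set, macroscopic displacements require order $L$ hops.

**Lemma 4.3.** *The filter is conservative. If $\eta=o(Lg^2)$, then $|G\setminus H|=o(g)nk$, and with high probability there is a set $U$ of all but $CL\eta n$ vertices such that*

$$|x_u-x_v|\le C\,d_H(u,v)/L\qquad\text{for all }u,v\in U.$$

*Proof.* We compare the cheapest proposal with one that deletes the nearby inserted edges. See Section S3. □

**(2) Convergence of the resolvent:** A smooth function on $U$ now extends to $H$ with increments $O(1/L)$. The exceptional edges form a fraction $O(L\eta)$, so they contribute energy $O(\eta/(Lg^2))$. This is the source of the threshold.

**Lemma 4.4.** *Suppose $\eta=o(Lg^2)$. Let $f(x)=\prod_l\cos(\pi a_lx^l)$ with integers $a_l\ge0$, and define $\mu$ by $-\Delta f=2(d+2)\mu f$. Then $\|\mathcal Rf-\frac\beta{\beta+\mu}f\|_{L^2(\pi)}\to0$.*

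*Proof.* See Section S4. □

**(3) Passing to hitting times:**

*Proof of Theorem 4.1.* By (3), the $m$-path leaves $H$ with probability at most $C|G\setminus H|/(gnk)=o(1)$. Also $|H\setminus G|\le\eta nk$, so $H$ is passable. Cosine polynomials are dense in $L^2(D)$, and $\mathcal R$ is a contraction on $L^2(\pi)$. Lemma 4.4 therefore gives the hypothesis of Theorem 2.5 with $R=R_\beta$. □

## 5 Conclusion

For $d\ge3$, the best worst-case noise tolerance of the LTHT after conservative $L$-local filtering is of order $Lg^2$. The obstruction appears already for a uniform density and a constant radius, and our matching filter is analyzed in that model. We do not claim that the filter runs in polynomial time. The logarithmic gap for $d=2$ remains open, as does the power of procedures that substantially rewire an uncorrupted graph.

# Supplementary materials and proofs

## S1 Proof of Theorem 2.5

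Since $H$ and $G$ differ in $o(nk)$ pairs, there is a set $V_0$ of $n-o(n)$ vertices on which $D_u=(1+o(1))k$ uniformly. Call $u\in V_0$ *good* if the $1$-path started at $u$ lies in $H$ and ends in $V_0$ with probability at least $1/2$. By passability, all but $o(n)$ vertices are good. The others have total degree $o(nk)$.

**A capacity bound:** Suppose $\psi\ge0$ everywhere and $\psi\ge1$ on a set $W$ of $an>0$ good vertices. Start the $1$-path uniformly in $W$. By (3), $p_1\le C/(nka)$. For $t\ge2$, the geometric mean of the two bounds in (3), with weights $1/d$ and $1-1/d$, gives

$$p_t\le\frac{Ca^{1/d-1}}{tg\,nk}.$$

Thus $\mathsf r\le C(g^2/a+a^{1/d-1})$. By (4),

$$\frac12\le\frac1n\sum_{v\in V_0}\psi(v)+2\sqrt{\mathsf r\,\mathcal E_H(\psi)}.$$

The first term on the right is at most $C\sqrt{\mathcal E^\beta(\psi)}$. Hence

$$1\le C\,\mathcal E^\beta(\psi)\big(g^2/a+a^{1/d-1}\big). \tag{7}$$

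**Returns are rare:** Let $\Gamma=(I-\theta P)^{-1}$. For good $j$, set $\psi(u)=\mathbb E_u[\theta^{T_j}]=\Gamma(u,j)/\Gamma(j,j)$. Since $(I-\theta P)\psi=1_{\{j\}}/\Gamma(j,j)$ and $\Gamma(j,j)\ge1$, we have $\mathcal E^\beta(\psi)\le2/(ng^2)$.

Fix $\epsilon>0$. If $\psi\ge\epsilon$ on at least $\epsilon k$ good vertices, then (7) applied to $\psi/\epsilon$ gives $1\le C_\epsilon/(kg)$, contradicting (1). Moreover, all but $o(n)$ vertices have only $o(k)$ neighbors that are not good. For typical $j$ it follows that $P\psi(j)\to0$, so $1/\Gamma(j,j)=1-\theta P\psi(j)\to1$.

Define $K(i,j)=\mathcal R(i,j)/\pi_j$, which is symmetric by reversibility. For typical $j$ we have shown that

$$\Lambda_H(i,j)=\frac{n\pi_j}{\Gamma(j,j)}K(i,j)=(1+o(1))K(i,j). \tag{8}$$

**Uniform integrability:** Write $K_i=K(i,\cdot)$, so that $(I-\theta P)K_i=(1-\theta)1_{\{i\}}/\pi_i$. For $M\ge1$,

$$\mathcal E^\beta(K_i\wedge M)\le\mathcal E^\beta(K_i\wedge M,K_i)\le CM. \tag{9}$$

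Apply (7) to $(K_i\wedge M)/M$. The good vertices with $K_i\ge M$ number at most $Cn(g^2/M+M^{-d/(d-1)})$. Since $K_i\le2n$ on good vertices, integration over levels gives

$$\frac1n\sum_{j\text{ good}}(K(i,j)-M)_+\le Cg^2\log n+CM^{-1/(d-1)}. \tag{10}$$

The first term tends to zero by (1).

**Block averages:** Fix $M$ and $m$. By (5) and (9), applied in each variable, $K\wedge M$ differs in mean from its averages over pairs of $m$-cubes by at most $C\sqrt M/m+o(1)$.

Next, $\langle1_Q,\mathcal R1_{Q'}\rangle_\pi=\sum_{i\in Q,j\in Q'}\pi_i\pi_jK(i,j)$. Pairs with a vertex that is not good contribute $o(1)$ in total, because $\sum_j\pi_jK(i,j)=1$. By (10) and the hypothesis, the block averages of $K\wedge M$ are within $CM^{-1/(d-1)}+o(1)$ in mean of the block averages $R_m$ of $R$. Therefore

$$\limsup_n\mathbb E\big|K(i,j)\wedge M-R(x_i,x_j)\big|\le\frac{C\sqrt M}m+CM^{-1/(d-1)}+\|R-R_m\|_1.$$

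Let $m\to\infty$ and then $M\to\infty$. The level-set bound above removes the truncation, and (8) completes the proof. □

## S2 Proof of Lemma 3.3

For a site $z$, let $W_z^\pm$ be the cube of side $\rho/4$ centered at $z\pm(\rho/2)e_1$. Let $F_z^\pm$ be the cube of side $\lambda/4$ centered at $z\pm(\lambda/4)e_1$. We identify a cube with the vertices whose original positions lie in it, and write $\bar\psi(\cdot)$ for the average over these vertices.

**Crossing one portal:** Consider three straight paths, each with a uniform start:

1. in $G$, from $W_z^-$ to $F_z^-$;
2. in $G^\sigma$, from $W_z^-$ to $W_{z'}^+$;
3. in $G$, from $W_{z'}^+$ to $F_{z'}^+$.

Paths 1 and 3 have $\lceil4\sqrt d\lambda/g\rceil$ steps. Path 2 has $\lceil4\sqrt d\rho/g\rceil$ steps, which suffices because $\sigma$ moves $W_{z'}^+$ onto the cube $W_z^+$.

Paths 1 and 3 stay at least $3\rho/8-g/4>(L+2)g$ from the doors, and path 2 stays that far from the walls. By Lemma 3.2, each lies in $H$ unless it meets the corresponding set $Z$ or $Z^\sigma$.

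Since $|W_z^\pm|\asymp L^dk$, all three paths have $p_t\le Ck^{-2}(t+L)^{-d}$. In the relevant embedding, step $t$ lies in a deterministic ball of radius $C(t+L)g$. The filter is conservative, so the expected number of deleted edges in that ball is $o(g)k^2(t+L)^d$. Summing over at most $C/g$ steps, the total probability $\epsilon_z$ that the paths leave $H$ satisfies $\mathbb E\epsilon_z=o(1)$, uniformly in $z$.

Each path also has

$$\mathsf r\le Cg^{2-d}\sum_{t\le C\lambda/g}\frac t{(t+L)^d}\le C\rho^{2-d}\chi.$$

Let $\mathcal E_z$ be the part of $\mathcal E_H(\psi)$ from edges with both endpoints in the union of the plots of $z$ and $z'$. Three applications of (4) give

$$|\bar\psi(F_z^-)-\bar\psi(F_{z'}^+)|\le C\sqrt{\rho^{2-d}\chi\,\mathcal E_z}+\epsilon_z.$$

**Averaging over portals:** We have $\sum_z\mathcal E_z\le2\mathcal E_H(\psi)=O(1)$. By Cauchy–Schwarz and (6),

$$\lambda^d\sum_z|\bar\psi(F_z^-)-\bar\psi(F_{z'}^+)|\le O(\omega^{-1/2})+o(1)\to0. \tag{11}$$

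Let $\psi_m:D\to[0,1]$ equal the average of $\psi$ on each $m$-cube. By (5),

$$\frac1n\sum_u|\psi(u)-\psi_m(x_u)|\le O(1/m)+o(1). \tag{12}$$

Each $F_z^\pm$ holds at least $cn\lambda^d$ vertices, and only an $o(1)$ fraction of plots meet the boundary of an $m$-cube. We may therefore replace $\bar\psi(F_z^\pm)$ by $\psi_m(z)$ in (11) at cost $O(1/m)+o(1)$. Equidistribution of $(z,z')$ yields

$$\iint|\psi_m(x)-\psi_m(y)|\,dx\,dy\le O(1/m)+o(1).$$

Apply (12) again and let $m\to\infty$. □

## S3 Proof of Lemma 4.3

Let $Y$ be the set of corrupted pairs, and fix a scale $r$. Call the $m_r$-cubes *cells*. Each has diameter at most $rg$ and holds between $0.98s$ and $s$ vertices.

**Exposure:** For any set $X$ of pairs, define

$$e_X(v)=\sum_{t=1}^{88r}b_t\,\#\{(y,z):\{y,z\}\in X,\ |x_y-x_v|\le(t-1)g\}.$$

Regularity gives

$$\sum_ve_X(v)\le Cr|X|/k. \tag{13}$$

Consider a measure on paths from $v$ in $G\cup X$ that have at most $88r$ steps, and suppose it obeys the step bounds $b_t$. The paths that use $X$ have mass at most $e_X(v)$, since all steps before the first use have length at most $g$.

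Call $v$ *safe* if $e_Y(v)\le0.1$. At most $Cr|Y|/k$ vertices are unsafe. If a safe vertex $v$ is $N$-tied to $S$, with $N\le88r$, then paths of mass at least $0.6$ avoid $Y$ and so lie in $G$. Consequently,

$$\text{at least }0.6s\text{ vertices of }S\text{ lie within }Ng\text{ of }x_v. \tag{14}$$

**Safe vertices have cheap proposals:** Let $w$ be safe and lie in the cell $Q$. Let $Y_Q$ consist of the corrupted pairs with an endpoint within $110rg$ of $Q$. Then $\sum_Q|Y_Q|\le C|Y|$.

Take $S$ to be the vertices of $Q$ within $4r$ hops of $w$ in $\widetilde G$. The $4r$-step straight path from $w$ to $Q$ avoids $Y$ with probability at least $0.9$, so $|S|\ge0.9|Q|$. Restricting its law to this event and multiplying by $|Q|/s$ shows that $w$ is $4r$-tied to $S$.

Take $Z$ to be the inserted edges in $Y_Q$ that have an endpoint within $25r$ hops of $w$. A path of at most $21r$ steps from $S$ in $\widetilde G\setminus Z$ uses no inserted edge, since the first would belong to $Z$. It therefore ends within $21rg$ of $Q$.

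If such an endpoint $v$ is safe, its $88r$-step straight path to $Q$ avoids $Y$ and ends in $S$ with probability at least $0.8$. Restricting and multiplying by $|Q|/s$ shows that $v$ is tied to $S$. Every loose vertex is thus unsafe and satisfies $e_{Y_Q}(v)=e_Y(v)>0.1$. By (13), the proposal costs at most $C_1|Y_Q|$ for a constant $C_1$.

**Few edges are deleted:** If $Y$ is empty, every vertex has a proposal of cost zero and nothing is deleted. Irregularity has conditional probability at most $n^{-2}=o(g)$, so the filter is conservative.

In general, a safe center in $Q$ deletes at most $C_1|Y_Q|$ edges, and an unsafe center deletes at most $ks/r$. The expected number deleted at this scale is at most

$$\frac{6\log n}s\Big(\sum_QsC_1|Y_Q|+\frac{Cr|Y|}k\cdot\frac{ks}r\Big)\le C|Y|\log n.$$

There are $O(\log n)$ scales, and $\eta\log^2n=o(g)$ by (1). Markov's inequality gives $|G\setminus H|=o(g)nk$.

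**The exceptional set:** Call $Q$ *served* if at least half of its vertices are safe and $C_1|Y_Q|\le ks/r$. Unserved cells hold at most $Cr|Y|/k$ vertices in total. A served cell lacks a safe center with probability at most $n^{-2.9}$, so with high probability every served cell at every scale has one.

Choose one safe center $w_Q$ in each served cell, and let $(S_Q,Z_Q)$ be its cheapest proposal. This costs at most $C_1|Y_Q|$, so $Z_Q$ is deleted. Discard:

- all unsafe vertices and all vertices of unserved cells;
- the loose vertices of each chosen proposal;
- in each served cell $Q$, the vertices $u$ with $e_{Z_Q}(u)>0.1$.

The cost bound and (13) show that at most $Cr|Y|/k$ vertices are discarded.

**No shortcuts remain:** Suppose that $u,v$ are not discarded and $d_H(u,v)\le r$. Let $Q$ be the cell of $u$. By (14) for $w_Q$, there is a set $S_0\subset S_Q$ of at least $0.6s$ vertices within $5rg$ of $x_u$.

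The $20r$-step straight path from $u$ to $S_0$ avoids $Y\cup Z_Q$ with probability at least $0.8$. Hence $u$ is within $20r$ hops of $S_Q$ in $\widetilde G\setminus Z_Q$. Since $H\subset\widetilde G\setminus Z_Q$, the vertex $v$ is within $21r$ hops of $S_Q$ in that graph.

Now $v$ is safe and not loose. By (14), at least $0.6s$ vertices of $S_Q$ lie within $88rg$ of $x_v$. One of them belongs to $S_0$, because $|S_Q|\le s$. Thus

$$|x_u-x_v|\le93rg.$$

Let $U$ be the vertices discarded at no scale. Summing over dyadic $r$ gives $n-|U|\le CL\eta n$. Take distinct $u,v\in U$. If $d_H(u,v)\le L/280$, use a scale with $d_H(u,v)\le r<2d_H(u,v)$ to get $|x_u-x_v|\le186g\,d_H(u,v)$. Otherwise use $|x_u-x_v|\le\sqrt d$. Since $Lg\le1$ for large $n$, both cases give the claim. □

## S4 Proof of Lemma 4.4

Constants here may depend on $f$. By Lemma 4.3, $f$ is $(C_2/L)$-Lipschitz on $U$ with respect to $d_H$, for some $C_2$. Its McShane extension

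$$\tilde f(u)=\min\Big\{1,\ \min_{v\in U}\big(f(x_v)+C_2d_H(u,v)/L\big)\Big\}$$

agrees with $f$ on $U$, satisfies $|\tilde f|\le1$, and changes by at most $C_2/L$ along edges of $H$.

Put $\alpha=\beta/(\beta+\mu)$ and $\psi=\mathcal Rf-\alpha\tilde f$, so that $|\psi|\le2$. Write $\langle f\psi\rangle=n^{-1}\sum_uf(x_u)\psi(u)$. The resolvent equation gives

$$\begin{aligned}\mathcal E^\beta(\psi)&=\frac{1-\theta}{nkg^2}\sum_uD_u\big(f(x_u)-\alpha\tilde f(u)\big)\psi(u)-\alpha\theta\,\mathcal E_H(\tilde f,\psi)\\&=\beta(1-\alpha)\langle f\psi\rangle-\alpha\theta\,\mathcal E_H(\tilde f,\psi)+o(1).\end{aligned} \tag{15}$$

**Comparison with the uncorrupted graph:** The sums defining $\mathcal E_H(\tilde f,\psi)$ and $\mathcal E_G(f,\psi)$ agree on edges of $G\cap H$ inside $U$. There are at most $CL\eta nk$ other edges of $H$. On these, increments of $\tilde f$ are $O(1/L)$, as are increments of $f$ on those belonging to $G$. By Cauchy–Schwarz, they contribute at most

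$$C\sqrt{\frac\eta{Lg^2}}\sqrt{\mathcal E_H(\psi)}$$

to either form. Edges of $G\setminus H$ contribute at most $Cg|G\setminus H|/(nkg^2)=o(1)$. Therefore

$$\mathcal E_H(\tilde f,\psi)=\mathcal E_G(f,\psi)+o(1)\big(1+\sqrt{\mathcal E_H(\psi)}\big). \tag{16}$$

**The uncorrupted form:** By Bernstein's inequality, with high probability and uniformly in $u$,

$$\sum_{v:\{u,v\}\in G}\big(f(x_u)-f(x_v)\big)=n\int_{B(x_u,g)\cap D}\big(f(x_u)-f(y)\big)dy+O\big(g\sqrt{k\log n}\big).$$

The error is $o(kg^2)$ by (1). At distance at least $g$ from $\partial D$, Taylor expansion gives the value $kg^2(\mu f(x_u)+o(1))$.

At the remaining $o(n)$ vertices the value is $O(kg^2)$. Indeed, by symmetry the linear term involves only coordinates in which $x_u$ is within $g$ of a face, and the corresponding derivatives of $f$ are $O(g)$. Summation by parts now gives

$$\mathcal E_G(f,\psi)=\mu\langle f\psi\rangle+o(1).$$

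Substitute this and (16) into (15). The main terms cancel because $\beta(1-\alpha)=\alpha\mu$, leaving

$$\mathcal E^\beta(\psi)\le o(1)\big(1+\sqrt{\mathcal E^\beta(\psi)}\big).$$

Thus $\mathcal E^\beta(\psi)\to0$, and so $\|\psi\|_{L^2(\pi)}\to0$. Finally, $\pi(U)\to1$ gives $\|f-\tilde f\|_{L^2(\pi)}\to0$. □
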